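# Feature Directions Can Matter Exponentially: Fixed versus Rotated ETF Classifiers in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-tailed methods based on neural collapse either learn the rotation of an *Equiangular Tight Frame* (ETF) classifier, or fix it on the grounds that the backbone can align its features with any direction. We show that this alignment can require an exponentially larger backbone. We study ReLU networks with $L\ge2$ hidden layers, $C$ classes and $m\ge 2C$ features, in which the classifier reads the last ReLU layer directly.

**1)** We construct tasks that a backbone of polynomial size solves perfectly by learning only the rotation. For any $m$-dimensional classifier fixed in advance, on most of these tasks, all networks of the same depth and up to exponential size have balanced accuracy $O(\log m/C)$, whatever their weights.

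**2)** For large $C$ and $m$ polynomial in $C$, two independent random directions are, with high probability, separated *from each other* in the same way, with accuracy at most $C^{-1/2+\varepsilon}$. This result and the first use inputs of exponential range.

**3)** For exact classification on a unit cube, $m\ge10C$ and a typical direction, we characterize the fixed classifiers of subexponential dimension that avoid the blow-up. In dimension $m$, they are the copies of that direction with permuted and positively rescaled neurons. The dimension needed to replace all typical directions lies between $m(C-1)$ and $mC$.

A trainable linear layer in front of the classifier removes all three separations.

## 1. Introduction

In long-tailed recognition, a few head classes supply most of the training data, and a freely trained classifier tends to neglect the others. *Neural Collapse* (Papyan et al., 2020) suggests a remedy. On balanced data the classifier converges to a simplex ETF, so one can impose this geometry from the start. The method *Fixed* (Yang et al., 2022) draws a random ETF and never trains it. Its justification is that an over-parameterized backbone can produce features in any direction.

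Gao et al. (2023a) disagree. Their *Representation-Balanced Learning* framework (RBL) keeps the ETF rigid but learns its rotation. In their Section 5.6 they suggest that *Fixed* needs a stronger feature extractor to make up for its direction. Their theorems do not compare the two methods, and models with unconstrained features cannot do so, because all directions are equivalent there. This leaves a basic question: **how much larger must a deep backbone be to compensate for a fixed direction?**

One might expect a modest overhead. The classifier has only $mC$ entries, while the backbone may have arbitrarily many parameters. We prove that the overhead can be exponential at every depth $L\ge2$. The argument has two steps.

**First Step** We hide the class signal behind nuisance variables. A small backbone can remove the nuisance exactly. Yet for most nuisance values, any backbone below exponential size is affine in the signal up to its last layer. This adapts the layer-collapse argument of Safran (2026).

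**Second Step** We determine what the last layer can do when its outgoing directions are prescribed. This step separates networks that have the same depth, the same feature dimension and congruent classifiers.

Our contributions are as follows:

- We separate *Fixed* from RBL exponentially in size, with accuracy near chance on one side and perfect on the other (Thm. 4.1). The bound survives logit adjustment and class-wise rescaling. Its dependence on the feature dimension is tight up to a logarithm.
- We show that the separation does not rely on specially designed directions. Most directions are exponentially better than any given one on some task (Thm. 4.3).
- For exact classification and typical directions, we prove a dichotomy. A fixed classifier either replaces the direction with no increase in size, or needs exponential size at every depth $L\ge2$. A condition on cones decides which (Thm. 4.6).

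The tasks are constructed, and Section 4.4 states the limits of the results.

## 2. Preliminary

Let $\sigma(t)=\max(t,0)$, $\Pi=I-\frac1C\mathbf 1\mathbf 1^T$ and $V=\mathbf 1^\perp\subset\mathbb R^C$, where $C\ge2$. Vector norms are Euclidean and matrix norms are spectral unless indicated. Ties in $\arg\max$ go to the smallest index.

**Definition 2.1 (Direction).** A direction is an element of $\mathcal R_m=\{R\in\mathbb R^{C\times m}:RR^T=I\}$. Its ETF classifier is $\sqrt{C/(C-1)}\,\Pi R$. For $m>C$, a *uniform* direction consists of the first $C$ rows of a Haar matrix in $SO(m)$.

Up to a positive scale and a shift common to all classes, this classifier gives the logits $Rh$ to a feature $h$. The same holds for RBL's parametrization by $SO(m)$, with $R$ the first $C$ rows of the rotation. We therefore use $R$ itself as the classifier.

**Definition 2.2 (Network).** A network of depth $L$ with classifier $A\in\mathbb R^{C\times d}$ computes $h_0=x$ and
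$$h_l=\sigma\big(T_l(h_0,\dots,h_{l-1})\big)\quad(1\le l\le L),\qquad \mathrm{logit}(x)=Ah_L+T_{L+1}(h_0,\dots,h_{L-1}).$$
The $T_l$ are arbitrary real affine maps, and the feature is $h_L\in\mathbb R^d$. The *size* is the number of neurons in $h_1,\dots,h_{L-1}$. The network is *plain* if each $T_l$ reads only $h_{l-1}$ and $T_{L+1}=0$.

Our constructions are plain. Our lower bounds allow skip connections, logit adjustment (Menon et al., 2020), and even a free linear readout from all earlier layers. They also allow a partly trained classifier.

**Definition 2.3 (Classifier Family).** A $(d,q)$-family is a set $\mathcal A=\{A(\theta):\theta\in\mathbb R^q\}\subset\mathbb R^{C\times d}$ whose entries are polynomials in $\theta$ of degree at most two. We write $\mathcal F(\mathcal A,L,N)$ for the networks of depth $L$ and size at most $N$ with classifier in $\mathcal A$.

*Fixed* has $q=0$. Class-wise rescaling, as in LWS and $\tau$-norm (Kang et al., 2019), has $q=C$. An update of rank $\ell$ has $q=\ell(C+d)$.

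## 3. Methodology

Throughout, $L\ge2$ and $p\ge1$ are integers. The parameter $p$ sets the size of the separation.

### 3.1. Masking the Signal

**Lemma 3.1 (Masking).** *Let $k\ge1$, $n=k+5p(L-1)$ and $\Lambda=(100n^42^p)^{L-1}$. There is a random vector $\zeta\in\mathbb R^n$ such that the inputs $X(u)=\zeta+(u,0)$, $u\in[-1,1]^k$, lie in $[-\Lambda,\Lambda]^n$ and have the following properties.*

*(a) There is a map $D$ with $D(X(u))=u$ for all $u$ and $\zeta$. It consists of $L-1$ plain ReLU layers of width at most $9n^3$ and a linear map. Its weights are in $\{0,\pm1,\pm2\}$ and its biases are in $[-\Lambda,\Lambda]$.*

*(b) Fix any network of depth $L$ and size $N$. With probability at least $1-N2^{-p}$ over $\zeta$, the maps $u\mapsto h_l(X(u))$, $l<L$, are all affine on $[-1,1]^k$.*

*(c) If $u$ is uniform on $[-1,1]^k$ and independent of $\zeta$, then $X(u)$ has a density.*

### 3.2. Counting Labelings

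On the event in (b), a network acts on the signal $u$ as a *shallow predictor*
$$u\mapsto\arg\max\big(A\sigma(Tu)+T'u\big),\qquad T,T'\text{ affine}. \tag{1}$$

**Lemma 3.2 (Counting).** *Let $U\subset[-1,1]^k$ be finite and $\mathcal A$ a $(d,q)$-family. Let $\mathcal G$ be the set of labelings of $U$ given by (1) with $A\in\mathcal A$. Then*
$$\log|\mathcal G|\le 2\big((k+1)(d+C)+q\big)\log(90\,dC|U|).$$

Suppose $u$ is uniform on $U$ and the input $X(u)$ has label $y(u)$. By Lem. 3.1(b), every network in $\mathcal F(\mathcal A,L,N)$ satisfies
$$\text{accuracy}\ \le\ \max_{g\in\mathcal G}\Pr_u[g(u)=y(u)]+N2^{-p}. \tag{2}$$

### 3.3. Construction of the Tasks

Each task has a plain backbone $f$ of depth $L$, with $m$ features and size at most $9Ln^3$. Its last layer is applied to $D(x)$, and its unused features are zero.

**Permutation Tasks** Let $k=1$ and $\nu=\lfloor m/4\rfloor$. The signals are $u=\tau/(\nu C)$, where $\tau=(i-1)C+t$ with $i\in[\nu]$ and $t\in[C]$. A task is a tuple $\pi=(\pi_1,\dots,\pi_\nu)$ of permutations of $[C]$, and it labels $(i,t)$ by $\pi_i(t)$. An input of class $c$ is $X(u)$ with $i$ uniform and $t=\pi_i^{-1}(c)$. The backbone does not depend on $\pi$. Its features are
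$$\sigma(\tau-(i-1)C),\qquad\sigma(\tau-(i-1)C-1),\qquad i\in[\nu]. \tag{3}$$

**Attribute Tasks** Let $s=\lceil\log^3m\rceil$, $b=\lfloor m/s\rfloor$ and $k=2s$, with $m$ large. Draw $j\in[b]^s$ uniformly. The signal is $u=(\omega_{j_1},\dots,\omega_{j_s})$, where $\omega_l=(\cos\frac{2\pi l}b,\sin\frac{2\pi l}b)$, and the input is $X(u)$. The feature with index $(i,l)\in[s]\times[b]$ is
$$\frac{\sigma(\langle\omega_{j_i},\omega_l\rangle-\cos\frac{2\pi}b)}{1-\cos\frac{2\pi}b}=\mathbb 1[j_i=l].$$
The task of a direction $R$ has labels $\arg\max Rf(x)$.

**Cube Tasks** Let $k=m$, let $x$ be uniform on $[-1,1]^n$, and let $f(x)=\sigma(D(\Lambda x)/\Lambda)$. This backbone has weights in $\{0,\pm1,\pm2\}$ and biases in $[-1,1]$. The task of $R$ again has labels $\arg\max Rf(x)$.

## 4. Theoretical Analysis

The proofs are in Appendices B–E.

### 4.1. Fixed versus Learned Directions

**Theorem 4.1 (Exponential Separation).** *Let $m\ge2C$ and consider the permutation tasks.*

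*(a) Fix any $\pi$ and $\delta\in(0,1)$. Draw a training set of size $S$ with at least $\nu\log(\nu C/\delta)$ independent samples per class, and let $\kappa\ge2C^2m\log(2CS)$. With probability at least $1-\delta$, every local minimizer over $R\in\mathcal R_m$ of the training cross entropy of $\kappa Rf(x)$ has test accuracy $1$.*

*(b) Fix any $(d,q)$-family $\mathcal A$. For all but a fraction $e^{-\nu}$ of the tasks $\pi$, every network in $\mathcal F(\mathcal A,L,N)$ has balanced test accuracy at most*
$$163\,\frac{(d+m+q)\log(dm)}{mC}+\frac N{2^p}.$$

*Remark 4.2.* Take $d=m$, $q\le m$ and $N\le2^p/C$. RBL is perfect with size $O(p^3L^4)$, while the competitor has balanced accuracy $O(\log m/C)$. Its per-class accuracies sum to $O(\log m)$, so only $O(\log m)$ classes can exceed $1/2$. This holds for any optimizer, any class frequencies and any amount of data. Three further points follow.

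- Constant accuracy requires $d+m+q=\Omega(mC/\log m)$. A direction has fewer than $mC$ degrees of freedom, so the family must match this number up to a logarithm.
- The dependence on $d$ is tight up to the logarithm. For $d=2iC$ with $i\le\nu$, a single fixed ETF reaches accuracy $2d/(mC)$ on every $\pi$ (Appendix E).
- The failure need not show on the training set. About $S$ neurons suffice to interpolate the features $R^T\Pi e_y+\mathbf 1$ on $S$ distinct inputs. With a logit offset, *Fixed* then has collapsed features and zero training error.

### 4.2. Random Directions

The directions that solve the permutation tasks are specially built. The next result shows that most directions have the same advantage.

**Theorem 4.3 (Most Directions Are Hard to Replace).** *For each $\varepsilon\in(0,1/2)$ there are $C_0$ and $K$ with the following property. Let $C\ge C_0$ and $m\ge2C$, and fix any $(d,q)$-family $\mathcal A$. With probability at least $1-3/C$ over a uniform $R\in\mathcal R_m$, every network in $\mathcal F(\mathcal A,L,N)$ has accuracy at most*
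$$K\sqrt{\frac{(d+m+q)\log^7(dm)}{m\,C^{1-\varepsilon}}}+\frac N{2^p}$$
*on the attribute task of $R$.*

*Remark 4.4.* Let $m$ be polynomial in $C$, let $C$ be large, and draw two independent uniform directions. With probability at least $1-6/C$, each solves its own task exactly with the common backbone $f$. On that task, the other has accuracy at most $C^{-1/2+\varepsilon}$ with every backbone of depth $L$ and size at most $2^p/C$.

### 4.3. Which Classifiers Can Replace a Direction

Write $r_1,\dots,r_m\in V$ for the columns of $\Pi R$ and $a_1,\dots,a_d\in V$ for those of $\Pi A$.

**Definition 4.5.** $A$ *covers* $R$ if there are disjoint sets $J_1,\dots,J_m\subset[d]$ with $r_i\in\operatorname{cone}\{a_j:j\in J_i\}$ for all $i$. A direction $R$ is *regular* if:

- **(R1)** any $C-1$ of the $r_i$ are linearly independent;
- **(R2)** for each $i$, at least half of the sets $I\subset[m]\setminus\{i\}$ satisfy $\operatorname{cone}\{r_l:l\in I\}=V$.

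**Theorem 4.6 (Dichotomy).** *Let $m\ge10C$. A uniform direction is regular with probability at least $1-2me^{-(m-1)/25}$. Let $R\in\mathcal R_m$ be regular and $A\in\mathbb R^{C\times d}$, with $d<2^{m/2-2}$.*

*(a) If $A$ covers $R$, every network with classifier $R$ has the same predictions as some network with classifier $A$ of the same depth and size.*

*(b) Otherwise, for all $L\ge2$ and $p\ge1$, every network of depth $L$ with classifier $A$ and zero error on the cube task of $R$ has size at least $2^p$.*

**Corollary 4.7.** *Let $m\ge10C$.*

*(i) If $d=m$ and $R$ is regular, case (a) holds exactly when $\Pi A$ is $\Pi R$ with its columns permuted and positively rescaled.*

*(ii) If $d<m(C-1)$, then for any $A$, case (b) holds for almost every regular $R$.*

*(iii) The direction $m^{-1/2}[I_C\ \cdots\ I_C]\in\mathcal R_{mC}$ covers every $R\in\mathcal R_m$. So does a uniform direction in $\mathcal R_{4mC}$, with probability at least $1-me^{-C/2}$.*

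Thus the exponential cost disappears at a feature dimension between $m(C-1)$ and $mC$, and this threshold does not depend on the depth.

### 4.4. Scope of the Results

**An Extra Layer** The classifier must read the last ReLU layer directly. A trainable linear map in between absorbs any rotation, since $R'(R'^TRh)=Rh$. On bounded inputs, one more ReLU layer with large biases and a logit offset does the same. The experiments of Gao et al. (2023a) include such a linear map, so our theorems do not explain the gaps in their tables. They show that in the worst case one cannot drop both that map and the rotation.

**Input Range** Thms. 4.1 and 4.3 use inputs of magnitude up to $\Lambda$, which is exponential in $p$. Our lower bounds also cover all networks of depth $L-1$ with a free classifier. For larger depths, such bounds under regular input distributions meet the circuit-complexity barrier of Vardi & Shamir (2020). For constant $L$ and $p=\lceil a\log_2m\rceil$, the range is polynomial in $m$, and Thm. 4.1 still separates size $O(\log^3m)$ from $m^a/C$. Thm. 4.6 uses bounded inputs and weights, but it excludes only zero error.

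**Other Regimes** We do not treat $m<2C$, smooth activations, or the convergence rate of SGD.

## 5. Conclusion

A ReLU backbone can align its features with a prescribed ETF, but at a given depth the alignment can take exponentially many neurons. On our tasks, learning the rotation removes this cost. So does one more layer, or multiplying the feature dimension by $C$. For exact classification, a regular direction is determined by its expressive power, up to permutation and positive rescaling of neurons. It remains open whether a superpolynomial separation with constant error holds at $L=2$ on inputs of polynomial range.

## References

Alon, N., Babai, L., and Itai, A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 7, 1986.

Carlini, N., Chávez-Saab, J., Hambitzer, A., Rodríguez-Henríquez, F., and Shamir, A. Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. *EUROCRYPT*, 2025.

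Gao, P., Xu, Q., Wen, P., Yang, Z., Shao, H., and Huang, Q. Feature directions matter: Long-tailed learning via rotated balanced representation. *ICML*, 2023a.

Gao, P., Xu, Q., Yang, Y., Wen, P., Shao, H., Yang, Z., Ghanem, B., and Huang, Q. Towards demystifying the generalization behaviors when neural collapse emerges. arXiv:2310.08358, 2023b.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Hoffer, E., Hubara, I., and Soudry, D. Fix your classifier: The marginal value of training the last weight layer. *ICLR*, 2018.

Johnson, S. A new upper bound for error-correcting codes. *IRE Trans. Inf. Theory*, 8, 1962.

Kang, B. et al. Decoupling representation and classifier for long-tailed recognition. arXiv:1910.09217, 2019.

Lindsey, K. The geometry of limits in ReLU function spaces. arXiv:2610.33779, 2026.

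Matoušek, J. *Lectures on Discrete Geometry*. Springer, 2002.

Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

Menon, A. K. et al. Long-tail learning via logit adjustment. arXiv:2007.07314, 2020.

Papyan, V., Han, X., and Donoho, D. Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS*, 117, 2020.

Ramachandran, A., Shu, K., and Wang, A. Hidden convexity, optimization, and algorithms on rotation matrices. arXiv:2304.08596, 2023.

Safran, I. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

Safran, I., Reichman, D., and Valiant, P. How many neurons does it take to approximate the maximum? *SODA*, 2024.

Safran, I. and Shamir, O. Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*, 2017.

Vardi, G. and Shamir, O. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

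Wendel, J. A problem in geometric probability. *Math. Scand.*, 11, 1962.

Yang, Y., Chen, S., Li, X., Xie, L., Lin, Z., and Tao, D. Inducing neural collapse in imbalanced learning: Do we really need a learnable classifier at the end of deep neural network? *NeurIPS*, 2022.

Zhu, Z. et al. A geometric analysis of neural collapse with unconstrained features. *NeurIPS*, 2021.

## A. Related Work

**Fixed Classifiers** Hoffer et al. (2018) and Zhu et al. (2021) report little loss from fixing the last layer. Yang et al. (2022) prove that a fixed ETF induces collapse under imbalance when the features are unconstrained. Gao et al. (2023a; 2023b) observe that equivalent ETFs give different test accuracies, and they prove upper bounds on stability and test error. These works give no lower bound on backbone size.

**Depth Separation** The closest technical work is Safran (2026), who separates all adjacent depths exponentially, with arbitrary weights and inputs of exponential range. He makes exponentially many small copies of a task so that the first layer is affine on most of them, extending an idea of Safran et al. (2024). Lem. 3.1 is a randomized variant of this recursion, and the principle is not ours. Its mask is also related to the $\ell_1$-radial functions of Safran & Shamir (2017). A depth hierarchy does not imply our results, since both of our networks have the same depth and may differ only by a rotation of the classifier.

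**Other Tools** Counting sign patterns follows Goldberg & Jerrum (1995). The second-moment step in Appendix D is the argument behind the bound of Johnson (1962). Ramachandran et al. (2023) study hidden convexity on rotation matrices, of which Appendix C uses an elementary case. Kinks of decision boundaries are used for network extraction by Carlini et al. (2025). Lindsey (2026) uses gradient jumps to compute minimal widths of shallow vector-valued networks with free output weights.

## B. The Proofs of Lem. 3.1 and Lem. 3.2

*Proof of Lem. 3.1.* For every $k'$ there is a list $c_1,\dots,c_Q\in\{\pm1\}^{k'}$, with $Q\le8k'^2$, whose uniformly chosen member $c$ has uniform 4-wise independent coordinates (Alon et al., 1986). For $Y=w+\langle v,c\rangle$ this gives $\mathbb EY^2=w^2+\|v\|^2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality,
$$\Pr\big[|w+\langle v,c\rangle|\ge\|v\|/3\big]\ge(8/9)^2/3>1/4. \tag{4}$$

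**One level.** Given $k'\le n$ and $B\ge1$, put $\Delta=12nB2^p$, $c_0=0$ and
$$\psi(t)=\sum_{a=1}^Q(c_a-c_{a-1})\,\sigma(t-(a-1)\Delta).$$
Then $\psi'=c_a$ on the cell $((a-1)\Delta,a\Delta)$. Let $z$ be uniform on $[0,Q\Delta]^{5p}$, and set
$$\Psi(z)=\sum_{j=1}^{5p}\psi(z_j),\qquad E_z(x)=(x+\Psi(z),\,z).$$
The map $E_z$ sends $[-B,B]^{k'}$ into the cube of radius $B'=B+5pQ\Delta\le100n^42^pB$.

*Claim: for any fixed affine function $\ell$, the map $\sigma\circ\ell\circ E_z$ is affine on $[-B,B]^{k'}$ with probability at least $1-2^{-p}$.*

Write $\ell(E_z(x))=\langle v,x\rangle+\phi(z)$, where $\phi(z)=\langle v,\Psi(z)\rangle+\langle w,z\rangle+\beta$. The claim can fail only if $v\ne0$ and $|\phi(z)|\le B\|v\|_1$.

The cells $a_j$ that contain the $z_j$ are independent and uniform. Given these cells, $\phi$ is affine with partial derivatives $w_j+\langle v,c_{a_j}\rangle$. By (4), one of them has magnitude at least $\|v\|/3$, except with probability $(3/4)^{5p}\le2^{-p-1}$. That coordinate is uniform on an interval of length $\Delta$. Hence the conditional probability of $|\phi(z)|\le B\|v\|_1$ is at most $6B\sqrt n/\Delta\le2^{-p-1}$. This proves the claim.

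**Recursion.** Set $x^{(0)}=u$ and $B_0=1$. For $l=1,\dots,L-1$, set $x^{(l)}=E_{z_l}(x^{(l-1)})$, using the construction above with $B=B_{l-1}$, $B_l=B'$ and independent $z_l$. Define $X(u)=x^{(L-1)}$. It has the form $\zeta+(u,0)$ and lies in $[-\Lambda,\Lambda]^n$.

For (a), one level is undone by $(t,z)\mapsto\sigma(t)-\sigma(-t)-\Psi(z)$. This uses $2k'+5pQ\le9n^3$ neurons, with output weights in $\{0,\pm1,\pm2\}$. Each neuron reads a single input coordinate with weight $\pm1$, so composing the levels preserves the bound on the weights.

For (b), reveal $z_{L-1},z_{L-2},\dots$ in this order. Suppose that, given $z_{l+1},\dots,z_{L-1}$, the vectors $h_0,\dots,h_{L-l-1}$ are affine functions of $x^{(l)}$ on its cube of radius $B_l$. This is trivial for $l=L-1$. Each pre-activation of $h_{L-l}$ is then an affine function of $x^{(l)}$ whose coefficients do not depend on $z_l$. By the claim, each neuron of $h_{L-l}$ is affine in $x^{(l-1)}$ on its cube, except with probability $2^{-p}$. The earlier layers remain affine because $E_{z_l}$ is affine. A union bound over the $N$ neurons gives (b).

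For (c), each map $(x,z)\mapsto(x+\Psi(z),z)$ preserves Lebesgue measure. ∎

*Proof of Lem. 3.2.* For $M\ge P\ge2$, any $M$ polynomials of degree at most $\ell$ in $P$ variables realize at most $(50\ell M/P)^P$ sign vectors in $\{-,0,+\}^M$. This is Warren's bound in the form of Matoušek (2002, Thm. 6.2.1). Padding with zero polynomials gives the bound $(50\ell M)^P$ for every $M\ge1$.

The predictor (1) has $P=(k+1)(d+C)+q$ parameters. Its $d|U|$ pre-activations are linear in them, so there are at most $(50d|U|)^P$ activation patterns. Within one pattern, the pairwise logit differences are at most $C^2|U|$ polynomials of degree at most three. Their signs determine the labeling. Therefore
$$|\mathcal G|\le(50d|U|)^P(150C^2|U|)^P\le(90dC|U|)^{2P}.\qquad∎$$

## C. The Proof of Thm. 4.1

**Part (a).** Define
$$F_c(i,t)=2t\,\pi_i^{-1}(c)-\pi_i^{-1}(c)^2=t^2-(t-\pi_i^{-1}(c))^2.$$
The class $\pi_i(t)$ maximizes $F_c(i,t)$ with margin at least one, and $F_c$ is affine in $t$ on each block $i$.

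The two features (3) of index $i$ vanish on earlier blocks. On block $i$ they equal $t$ and $t-1$, and they continue affinely on later blocks. The formula for $F_c$ on block $i$, minus the affine continuation of the formula on block $i-1$ (zero if $i=1$), has the form
$$\alpha t+\beta=(\alpha+\beta)t-\beta(t-1),\qquad|\alpha|\le2C,\quad|\beta|\le2C^2.$$
Hence $F=H\varphi$, where $\varphi\in\mathbb R^{2\nu}$ is the vector (3) and the entries of $H$ have magnitude at most $3C^2$. In particular $\|H\|\le3C^2\sqrt{2\nu C}\le2C^2m$.

Split a direction as $R=[R_1,R_2]$, where $R_1$ has $2\nu$ columns. The loss is a convex function of $R_1$ alone, and $\|R_1\|\le1$. Since $R_2$ has at least $C$ columns, the polar decomposition gives $R_2=(I-R_1R_1^T)^{1/2}O$ with $OO^T=I$. The map
$$Y\mapsto[\,Y,\ (I-YY^T)^{1/2}O\,]$$
is continuous from the spectral unit ball into $\mathcal R_m$, and it sends $R_1$ to $R$. So if $R$ is a local minimizer, then $R_1$ is a local minimizer on the ball, and by convexity a global one.

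The point $Y=H/(2C^2m)$ lies in the ball. It gives every sample a logit margin of at least $\log(2CS)$, so its summed loss is at most $1/2<\log2$. At a minimizer, every training sample therefore has probability above $1/2$ for its label.

With probability at least $1-\delta$, each of the $\nu C$ signals occurs in the training set, because each is missed with probability at most $\delta/(\nu C)$. The feature $f(X(u))$ depends only on $u$, so the test accuracy is $1$.

**Part (b).** When the classes are equally likely, the signal is uniform on its set $U$ of $\nu C$ values. Hence (2) bounds the balanced accuracy. The set $\mathcal G$ does not depend on $\pi$.

Fix $g\in\mathcal G$ and draw $\pi$ uniformly. Let $Y_i$ be the number of $t$ with $g(i,t)=\pi_i(t)$. Any $\ell$ given positions all match with probability at most $(C-\ell)!/C!$. Thus $\mathbb E\binom{Y_i}\ell\le1/\ell!$, and
$$\mathbb Ee^{Y_i}=\sum_\ell(e-1)^\ell\,\mathbb E\binom{Y_i}{\ell}\le e^{e-1}.$$
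The $Y_i$ are independent. By Markov's inequality and a union bound, with probability at least $1-e^{(e-4)\nu}\ge1-e^{-\nu}$, every $g\in\mathcal G$ matches at most $3\nu+\log|\mathcal G|$ signals.

Since $90dC|U|\le(dm)^5$, Lem. 3.2 gives $\log|\mathcal G|\le20(d+m+q)\log(dm)$. Divide by $\nu C$, use $\nu\ge m/8$, and apply (2). ∎

## D. The Proof of Thm. 4.3

Put $\eta=\varepsilon/6$ and $\lambda=(1-\eta)\sqrt{2\log C}$. All $o(1)$ terms are as $C\to\infty$, uniformly in $m\ge2C$. Identify the indices $(i,l)$ with $1,\dots,sb$, and define
$$\xi^R_c(j)=\sqrt{m/s}\,\sum_{i=1}^sR_{c,(i,j_i)},\qquad y_R(j)=\arg\max_c\xi_c^R(j).$$
Thus $y_R$ is the labeling of the task of $R$. We show that two independent directions almost never agree much, and deduce that no labeling is close to many directions.

**Step 1: typical directions.** Call $R$ *typical* if:

1. $|R_{cl}|\le3\sqrt{(\log m)/m}$ for all $c,l$, and $|\sum_{l\le sb}R_{cl}|\le3\sqrt{\log m}$ for all $c$;
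2. $\Pr_j[\max_c\xi^R_c(j)<\lambda]\le1/C$.

Each row of $R$ is uniform on the sphere. Its inner product with a fixed unit vector exceeds $t$ in magnitude with probability at most $2e^{-mt^2/2}$. So condition 1 fails with probability at most $2C(m+1)m^{-9/2}\le1/C$.

For fixed $j$, the vector $\xi^R(j)$ has the law of $\sqrt m(\gamma_1,\dots,\gamma_C)/\|\gamma\|$, where $\gamma\sim N(0,I_m)$. For large $C$ we have $\Pr[\gamma_1\ge(1+\eta)\lambda]\ge C^{-1+\eta^2}$. Therefore
$$\Pr_R[\max_c\xi_c^R(j)<\lambda]\le\Pr[\|\gamma\|>(1+\eta)\sqrt m]+\Pr[\max_{c\le C}\gamma_c<(1+\eta)\lambda]\le e^{-\eta^2m/2}+e^{-C^{\eta^2}}\le C^{-2}.$$
By Markov's inequality, condition 2 fails with probability at most $1/C$.

**Step 2: agreement of two typical directions.** Let $R,R'$ be typical, and let $\rho_c$ be the inner product of their $c$-th rows. For uniform $j$, the variable $Z_c=\xi_c^R(j)+\xi_c^{R'}(j)$ is a sum of $s$ independent terms. By condition 1, each term has magnitude at most $6/\log m$, and
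$$|\mathbb EZ_c|\le\frac6b\sqrt{\frac{m\log m}s}=o(1),\qquad\operatorname{Var}Z_c\le\frac m{sb}(2+2\rho_c).$$
We have $m/(sb)=1+o(1)$ and $\lambda/\log m=o(1)$. For any $\rho\in[0,1]$ with $\rho\ge\rho_c$, Bernstein's inequality gives
$$\Pr_j[Z_c\ge2\lambda]\le C^{-(1-o(1))\,2(1-\eta)^2/(1+\rho)}.$$
For large $C$, this is at most $C^{-2+\varepsilon}$ when $\rho_c\le\eta$, and at most $C^{-1+\varepsilon}$ always.

If both directions predict $c$ and both maxima are at least $\lambda$, then $Z_c\ge2\lambda$. Let $t\ge1$ be an integer, and suppose fewer than $t$ classes have $\rho_c>\eta$. Then
$$\Pr_j[y_R(j)=y_{R'}(j)]\le\frac2C+C^{-1+\varepsilon}+tC^{-1+\varepsilon}\le4tC^{-1+\varepsilon}=:\alpha. \tag{5}$$

**Step 3: correlated rows are rare.** A function on $SO(m)$ that is $\ell$-Lipschitz in the Frobenius norm exceeds its mean by $a$ with probability at most $e^{-(m-2)a^2/(24\ell^2)}$ (Meckes, 2019, Thm. 5.17). Fix $R$ and a set of $t$ classes. The sum of $\rho_c$ over this set is a $\sqrt t$-Lipschitz function of $R'$ with mean zero. For a uniform $R'$, the probability that at least $t$ classes have $\rho_c>\eta$ is therefore at most
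$$C^te^{-(m-2)\eta^2t/24}\le e^{-\eta^2mt/30}=:\delta. \tag{6}$$

**Step 4: one labeling is close to few directions.** Fix a labeling $g$. Let $\mathcal E$ be the set of typical $R$ with $\Pr_j[y_R(j)=g(j)]\ge\sqrt{2\alpha}$, and let $\mu$ be its measure. If $\mu>0$, draw $R,R'$ independently from the uniform law conditioned on $\mathcal E$. By Jensen's inequality,
$$\mathbb E_{R,R'}\Pr_j[y_R(j)=y_{R'}(j)]\ge\mathbb E_j\Big[\Pr_R[y_R(j)=g(j)]^2\Big]\ge2\alpha.$$
By (5) and (6), the left side is at most $\alpha+\delta/\mu$. Hence $\mu\le\delta/\alpha\le C\delta$.

**Step 5: union bound.** Here $k=2s$ and $|U|\le m^s$, so Lem. 3.2 gives $\log|\mathcal G|=O((d+m+q)\log^7(dm))$. Choose
$$t=\Big\lceil K'\,\frac{d+m+q}m\log^7(dm)\Big\rceil,$$
with $K'=K'(\varepsilon)$ large enough that $|\mathcal G|\,C\delta\le1/C$. With probability at least $1-3/C$, the direction $R$ is typical and agrees with every $g\in\mathcal G$ on less than a fraction $\sqrt{8tC^{-1+\varepsilon}}$ of the signals. Now apply (2). ∎

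## E. The Proofs of Thm. 4.6 and Cor. 4.7

**Regularity.** The columns $r_i$ of a uniform direction are almost surely in general position in $V$, which is (R1). Their joint law is invariant under sign changes. By Wendel (1962), any $M\ge1$ of them fail to generate $V$ as a cone with probability
$$\Pr[\mathrm{Bin}(M-1,\tfrac12)\le C-2]\le\Pr[\mathrm{Bin}(M,\tfrac12)\le C-1]. \tag{7}$$
The right side is also a valid bound for $M=0$. Averaging over a uniformly random $I\subset[m]\setminus\{i\}$ and using Hoeffding's inequality, the failure probability is at most
$$\Pr[\mathrm{Bin}(m-1,\tfrac14)\le C-1]\le e^{-(m-1)/25}.$$
Markov's inequality and a union bound over $i$ give the stated probability for (R2).

**Part (a).** Write $r_i=\sum_{j\in J_i}t_ja_j$ with $t_j\ge0$. Give neuron $j\in J_i$ the pre-activation of the original feature $i$ multiplied by $t_j$, and set the remaining neurons to zero. The centered logits are unchanged.

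**Part (b).** Suppose a network of size $N<2^p$ has zero error. We show that $A$ covers $R$.

Rescale the input by $\Lambda$, which does not change the labels because $R\sigma(\cdot)$ is positively homogeneous. By Lem. 3.1(c), for almost every $\zeta$ the network is correct on $X(u)$ for almost every $u$. The event in Lem. 3.1(b) has positive probability. Hence there are affine functions $\ell_1,\dots,\ell_d$ and an affine map $T'$ into $V$ such that
$$F(u)=\sum_ja_j\sigma(\ell_j(u))+T'u\qquad\text{and}\qquad G(u)=\sum_ir_i\sigma(u_i)$$
have the same $\arg\max$ almost everywhere on $[-1,1]^m$.

Let $J_i$ be the set of $j$ for which $\ell_j(u)=w_ju_i$ with $w_j\ne0$. These sets are disjoint. Fix $i$. We prove $r_i\in\operatorname{cone}\{a_j:j\in J_i\}$ by examining a point where all classes tie.

**Step 1: a tie point that avoids the other neurons.** For $I\subset[m]\setminus\{i\}$, define the subspace
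$$Z_I=\Big\{u:\ u_i=0,\ \sum_{l\in I}u_lr_l=0\Big\}.$$
Suppose a nonconstant $\ell_j$ with $j\notin J_i$ vanishes on $Z_I$. Then
$$\ell_j(u)=\alpha u_i+\sum_{l\in I}\langle\beta,r_l\rangle u_l$$
for some $\alpha\in\mathbb R$ and some nonzero $\beta\in V$. By (R1), at most $C-2$ of the numbers $\langle\beta,r_l\rangle$ vanish. So $I$ consists of the support of $\ell_j$, with $i$ removed, and at most $C-2$ further indices.

Each such $\ell_j$ therefore vanishes on $Z_I$ for at most $\sum_{a\le m/10}\binom ma\le2^{m/2}$ sets $I$. By (R2), at least $2^{m-2}>d\,2^{m/2}$ sets satisfy $\operatorname{cone}\{r_l:l\in I\}=V$. Choose one of them for which no such $\ell_j$ vanishes on $Z_I$.

Since $-\sum_{l\in I}r_l$ lies in this cone, the vectors $r_l$, $l\in I$, have a strictly positive linear dependence. Thus
$$\{u\in Z_I:\ \|u\|_\infty<1,\ u_l>0\text{ for }l\in I,\ u_l<0\text{ for }l\notin I\cup\{i\}\}$$
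is a nonempty, relatively open subset of $Z_I$. Pick a point $u^0$ in it at which all nonconstant $\ell_j$ with $j\notin J_i$ are nonzero. On a small ball around $u^0$,
$$G(u)=\sum_{l\in I}u_lr_l+r_i\sigma(u_i),\qquad F(u)=\text{affine}+v\,\sigma(u_i),\qquad v=\sum_{j\in J_i}|w_j|a_j. \tag{8}$$
Here we used $\sigma(-t)=\sigma(t)-t$ for the neurons with $w_j<0$.

**Step 2: equal predictions force proportional logits.** Let $\Omega$ be one of the two open half-balls $\{\pm u_i>0\}$. Both $F$ and $G$ are affine on $\Omega$. We have $G(u^0)=0$, and the $r_l$ with $l\in I$ span $V$. So a small change in $u_i$ can be cancelled by a small change in $u_I$, and $G$ has a zero in $\Omega$. Its linear part is onto $V$, so $G(\Omega)$ contains a neighborhood of $0$ in $V$.

Fix $c\ne c'$. Consider the open subset of $\Omega$ on which $G_c$ and $G_{c'}$ both exceed all other coordinates of $G$. It meets the hyperplane $\{G_c=G_{c'}\}$. Within this subset, the prediction is $c$ on one side of the hyperplane and $c'$ on the other. By continuity, $F_c-F_{c'}$ is nonnegative on the first side and nonpositive on the second. Since it is affine,
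$$F_c-F_{c'}=\rho_{cc'}(G_c-G_{c'})\quad\text{on }\Omega,\qquad\rho_{cc'}\ge0.$$
In fact $\rho_{cc'}>0$. Otherwise $F$ would never predict the larger of the two indices on $\Omega$.

For distinct $c,c',c''$, add these identities around the triangle. The functions $G_c-G_{c'}$ and $G_{c'}-G_{c''}$ are linearly independent, so $\rho_{cc'}=\rho_{c'c''}=\rho_{cc''}$. All the factors therefore coincide. As $F$ and $G$ take values in $V$, we obtain $F=\rho_\pm G$ on the two half-balls, with $\rho_\pm>0$.

**Step 3: comparing the kinks.** The map $G$ is not identically zero on the part of the ball where $u_i=0$. Continuity then gives $\rho_+=\rho_-=:\rho$. Comparing the jumps of the derivative in $u_i$ in (8) gives $v=\rho r_i$. So $r_i\in\operatorname{cone}\{a_j:j\in J_i\}$. This holds for every $i$, and $A$ covers $R$. ∎

*Proof of Cor. 4.7.* Since $m\ge20$, the dimensions in (i) and (ii) are below $m^2/10<2^{m/2-2}$.

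(i) By (R1), every $r_i$ is nonzero. A cover therefore consists of $m$ disjoint nonempty subsets of $[m]$, and each is a singleton. The converse is immediate.

(ii) For almost every $R$, no $r_i$ lies in the span of $C-2$ or fewer columns of $\Pi A$. A cover then needs $|J_i|\ge C-1$ for all $i$, so $d\ge m(C-1)$.

(iii) The vectors $\Pi e_1,\dots,\Pi e_C$ generate $V$ as a cone, so each copy of $I_C$ can serve as one set $J_i$. For a uniform direction, split the columns into $m$ groups of $4C$. By (7) and Hoeffding's inequality, each group fails to generate $V$ with probability at most $e^{-C/2}$. ∎

Finally, we verify the tightness claim in Remark 4.2. On the first $i$ blocks of a permutation task, only the first $2i$ features in (3) are nonzero. By the construction in part (a) above, the direction $(2i)^{-1/2}[I_C\ \cdots\ I_C]\in\mathcal R_{2iC}$ reproduces the centered logits on these blocks with the same backbone size. Its balanced accuracy is at least $i/\nu\ge2d/(mC)$, where $d=2iC$.
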